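# A Short Proof of the Threshold Theorem for the SIS Epidemic Model under Mobility on Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the SIS model of Abhishek and Srivastava, in which several classes of individuals move among patches, each class according to its own Continuous Time Markov Chain (CTMC). The layers of the mobility network are strongly connected, infection rates are positive, recovery rates are non-negative, and every class is initially present in every patch. For fixed class totals, their main theorem says that the sign of one eigenvalue decides whether the disease-free equilibrium is globally asymptotically stable or an endemic equilibrium exists and is almost globally asymptotically stable. We give a short proof of the whole theorem, including the critical case. One barrier lemma, proved by a first-contact argument, yields stability and attraction in both regimes. The endemic equilibrium is obtained by maximizing a sum over a compact set. Beyond calculus, we use only the Perron–Frobenius theorem and the convergence of finite irreducible Markov chains.

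## I. Introduction

Epidemic models on networks often have a sharp threshold: below it the infection disappears, and above it the infection settles at a positive level. When individuals travel, the coefficients of the epidemic dynamics change with the distribution of the population. A proof of the threshold behavior must then control the epidemic and the mobility together.

In this paper, we consider the SIS (Susceptible-Infected-Susceptible) model with multi-layer mobility of Abhishek and Srivastava [1]. We prove their main theorem [1, Theorem 1] by comparing each trajectory with the multiples of a single positive vector.

For the network SIS model without mobility, the threshold theorem is due to Lajmanovich and Yorke [2]. They compare a trajectory with the endemic state through the largest and smallest ratios of their components. Later treatments include [3]–[5]. The result also belongs to the theory of cooperative systems with concave or sublinear nonlinearities [6]–[8].

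With mobility, two routes have been followed. The first uses quadratic Lyapunov functions built from the diagonal matrices of [4]. It appears in [9] for one layer and in [1] for several, together with Barbalat's lemma, M-matrix identities and Brouwer's theorem. The extended version [10] uses input-to-state stability estimates with the same quadratic forms. The second route freezes the population at its limit, applies Hirsch's theorem on concave cooperative systems [6], and returns to the coupled system through a theorem on cascades [11]. Yeo [12], following [13], does this for one layer with symmetric mobility. That argument is brief because the work lies in the two quoted theorems. On either route, one must also exclude convergence to the disease-free state above the threshold, which is usually done by persistence theory [14].

The ideas we use are classical, and the closest precursor is the ratio argument of [2]. First-contact arguments under Kamke's condition are standard [15, Ch. 3], as is the use of sublinearity along rays [7], [8]. Stability certificates given by a path on which the vector field has a strict sign are studied in [16]. Small multiples of a Perron vector serve as subsolutions in [1], [5]. Obtaining a solution as a maximal subsolution is the idea behind Perron's method and Tarski's theorem [17].

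The contribution of this paper is a simpler proof, and the simplification is threefold. First, one lemma about the coupled system gives stability and attraction for both equilibria, with no Lyapunov function and no theorem on limiting systems. Second, that lemma applies however small the infection is, so no persistence argument is needed. Third, existence of the endemic equilibrium takes a few lines and no fixed point theorem. Instability, uniqueness and non-existence then follow at once.

Section II recalls the model and records its structure. Section III states and proves the theorem. Section IV gives an example, and Section V concludes.

*Mathematical notation:* For real vectors, $y\ge z$ and $y\gg z$ mean that $y_k\ge z_k$ and $y_k>z_k$, respectively, for every $k$. We write $y>z$ if $y\ge z$ and $y\ne z$. Limits superior and inferior are taken componentwise. The vector of ones is $\mathbf 1$, and $P,\bar P,U,Z$ are the diagonal matrices formed from the vectors $p,\bar p,u,z$. A square matrix $G$ is *Metzler* if its off-diagonal entries are non-negative. The largest real part of its eigenvalues is $\mu(G)$.

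## II. SIS Model under Multi-layer Markovian Mobility

There are $n$ patches and $m$ classes. Class $\alpha$ moves according to a CTMC with generator $Q^\alpha=(q^\alpha_{ij})$. Its digraph $\mathcal G^\alpha$ contains the edge $(i,j)$, $i\neq j$, exactly when $q^\alpha_{ij}>0$. Let $x^\alpha_i>0$ be the size of class $\alpha$ in patch $i$, and let $p^\alpha_i$ be its infected fraction. Patch $i$ has infection rate $\beta_i>0$ and recovery rate $\delta_i\ge0$.

Stack these variables, class by class, into $x,p\in\mathbb R^{nm}$. Let $B$ and $D$ be the diagonal matrices with entries $\beta_i$ and $\delta_i$ at position $(i,\alpha)$. Define the matrices $F(x)$ and $L(x)$ by

$$
(F(x)p)^\alpha_i=\frac{\sum_{\sigma}x^\sigma_ip^\sigma_i}{\sum_\sigma x^\sigma_i},\qquad
(L(x)p)^\alpha_i=\sum_{j\ne i}q^\alpha_{ji}\frac{x^\alpha_j}{x^\alpha_i}\,(p^\alpha_i-p^\alpha_j).
$$

The model of [1] is

$$
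\dot p=(BF(x)-D-L(x))p-PBF(x)p, \tag{1a}
$$

$$
\dot x^\alpha=(Q^\alpha)^\top x^\alpha,\qquad \alpha\in\{1,\dots,m\}. \tag{1b}
$$

From now on, a single index $k$ or $j$ in $\{1,\dots,nm\}$ stands for a patch–class pair. Put $C(x):=BF(x)$ and $A(x):=C(x)-D-L(x)$, so that (1a) reads

$$
\dot p=g(p,x):=A(x)p-PC(x)p .
$$

The function $g$ is smooth for $p\in\mathbb R^{nm}$ and $x\gg0$. The matrix $C(x)$ is non-negative with positive diagonal. The matrix $-L(x)$ is Metzler, and $L(x)\mathbf 1=0$. In particular, $A(x)$ is Metzler and $g(\mathbf 1,x)=-D\mathbf 1\le0$.

**Proposition 1 (*Structure of the vector field*).** *Let $x\gg0$.*

(i) *If $y\le z$ and $y_k=z_k\le1$, then $g_k(y,x)\le g_k(z,x)$.*

(ii) *For every vector $z$ and scalar $s$,*

$$
g(sz,x)=s\,g(z,x)+s(1-s)\,ZC(x)z. \tag{2}
$$

*Moreover, $ZC(x)z\gg0$ if $z\gg0$.*

*Proof.* For fixed $y_k\le 1$, the function $g_k(y,x)$ is affine in the other coordinates, and the coefficient of $y_j$ is $(1-y_k)C_{kj}-L_{kj}\ge0$. This gives (i). Both sides of (2) equal $sAz-s^2ZCz$. The last claim holds because $C$ is non-negative with positive diagonal. ∎

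## III. Analysis of SIS Model under Multi-layer Markovian Mobility

We work under the hypothesis of [1].

**Assumption 1.** Each digraph $\mathcal G^\alpha$ is strongly connected.

Then $A(x)$ is irreducible for every $x\gg0$. Indeed, $-L(x)$ strongly connects the patches within each class, and $C(x)$ connects all classes within each patch.

Equation (1b) conserves the class totals $N^\alpha=\mathbf 1^\top x^\alpha$, so we fix them. The state space is

$$
\Omega:=\{(p,x)\mid p\in[0,1]^{nm},\ x\gg0,\ \mathbf 1^\top x^\alpha=N^\alpha\text{ for all }\alpha\},
$$

and stability and attraction are understood relative to $\Omega$. Let $v\gg0$ be the vector whose $\alpha$-th block is $N^\alpha$ times the stationary distribution of $Q^\alpha$. The threshold parameter is

$$
\mu^*:=\mu(A(v))=\mu\big(BF(v)-D-L(v)\big).
$$

An equilibrium is *disease-free* if $p=0$ and *endemic* otherwise.

**Theorem 1 (*Existence and Stability of Equilibria*, [1]).** *Under Assumption 1, model (1) has the following properties.*

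(i) *Every solution starting in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$. If $p(0)>0$, then $p(t)\gg0$ for all $t>0$.*

(ii) *The point $(0,v)$ is an equilibrium.*

(iii) *An endemic equilibrium $(\bar p,v)\in\Omega$ with $\bar p\gg0$ exists if and only if $\mu^*>0$. It is then the only endemic equilibrium in $\Omega$.*

(iv) *The equilibrium $(0,v)$ is globally asymptotically stable if $\mu^*\le0$, and unstable if $\mu^*>0$.*

(v) *If $\mu^*>0$, then $(\bar p,v)$ is asymptotically stable, with region of attraction $\{(p,x)\in\Omega\mid p\ne0\}$.*

We use three textbook facts.

- **(F1)** For an irreducible generator $Q$ and $t>0$, the matrix $e^{Qt}$ is stochastic with positive entries, and its rows tend to the stationary distribution as $t\to\infty$ [18, Ch. 3]. Hence $x(t)\gg0$, $x(t)\to v$, and $\|x(t)-v\|_1$ is non-increasing.
- **(F2)** An irreducible Metzler matrix $G$ has an eigenvector $u\gg0$ with eigenvalue $\mu(G)$. This is the Perron–Frobenius theorem [19, Ch. 2] applied to $G+\lambda I$ for large $\lambda$.
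- **(F3)** Let $\dot y=G(t)y+h(t)$ on $[0,T]$, with $G$ and $h$ continuous, $G(t)$ Metzler and $h(t)\ge0$. If $y(0)\ge0$, then $y(t)\ge0$. If also every $G(t)$ is irreducible and $y(0)>0$, then $y(t)\gg0$ for $t>0$. A proof is recalled in Appendix B.

*Proof of Theorem 1.* Along a solution, $p$ and $w:=\mathbf 1-p$ satisfy

$$
\dot p=\big(A-\operatorname{diag}(Cp)\big)p,\qquad
\dot w=-\big(L+\operatorname{diag}(Cp)\big)w+Dp,
$$

where the second equation uses $L\mathbf 1=0$. Whatever the value of $p$, both coefficient matrices are Metzler and the first is irreducible. By (F3), the first equation gives $p(t)\ge0$, and $p(t)\gg0$ for $t>0$ if $p(0)>0$. The second then gives $w(t)\ge0$. Thus $p$ stays in the cube, and the solution exists for all time. This proves (i).

Statement (ii) holds because $g(0,v)=0$.

By (F2), fix $u\gg0$ with $A(v)u=\mu^*u$. Then

$$
g(\epsilon u,v)=\epsilon\mu^*u-\epsilon^2\,UC(v)u,\qquad UC(v)u\gg0. \tag{3}
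$$

Appendix A deduces from (3) that an equilibrium $(\bar p,v)\in\Omega$ with $\bar p\gg0$ exists when $\mu^*>0$. Everything else follows from the next lemma.

**Lemma 1 (*Barriers*).** *Let $z\gg0$, and suppose that $g(z,v)\ll0$ or $g(z,v)\gg0$. There exist $r,\gamma>0$ such that, for every $c\ge0$ and every solution in $\Omega$ with $\|x(0)-v\|_1\le r$, the following hold.*

(a) *If $g(z,v)\ll0$ and $p(0)\ll(1+c)z$, then $p(t)\ll(1+ce^{-\gamma t})z$ for all $t\ge0$.*

(b) *If $g(z,v)\gg0$ and $p(0)\gg z/(1+c)$, then $p(t)\gg z/(1+ce^{-\gamma t})$ for all $t\ge0$.*

*Proof.* (a) By continuity, choose $r,\gamma>0$ such that $g(z,x)\le-\gamma z$ whenever $\|x-v\|_1\le r$. By (F1), $x(t)$ stays in this ball. The function $s(t):=1+ce^{-\gamma t}$ satisfies $s\ge1$ and $\dot s>-\gamma s$.

Suppose that $p\ll sz$ fails for the first time at $t>0$. At that time $p\le sz$, and for some $k$ we have $p_k=sz_k$ and $\dot p_k\ge\dot sz_k$. Since $p_k\le1$, Proposition 1(i) and then (2) give

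$$
\dot p_k=g_k(p,x)\le g_k(sz,x)\le s\,g_k(z,x)\le-\gamma sz_k<\dot sz_k ,
$$

a contradiction.

(b) Choose $r,\gamma>0$ such that $g(z,x)\ge\gamma z$ on the ball. The function $s(t):=1/(1+ce^{-\gamma t})$ satisfies $0<s\le1$ and $\dot s=\gamma s(1-s)<\gamma s$. At a first failure of $p\gg sz$, we have $p\ge sz$, and for some $k$ we have $p_k=sz_k\le 1$ and $\dot p_k\le\dot sz_k$. But

$$
\dot p_k=g_k(p,x)\ge g_k(sz,x)\ge s\,g_k(z,x)\ge\gamma sz_k>\dot sz_k ,
$$

again a contradiction. ∎

The radius $r$ does not depend on $c$, and it may be replaced by any smaller radius.

**Stability of the disease-free equilibrium:** Let $\mu^*\le0$ and $\epsilon>0$. By (3), Lemma 1(a) applies to $z=\epsilon u$, and we may take $r\le\epsilon$. With $c=0$, it shows that

$$
\{(p,x)\in\Omega\mid p\ll\epsilon u,\ \|x-v\|_1\le r\}
$$

is forward invariant. These neighborhoods shrink to $(0,v)$ as $\epsilon\to0$, so $(0,v)$ is stable.

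Now take any solution, and restart it at a time when $\|x-v\|_1\le r$. With $c$ large, the lemma gives $\limsup_{t\to\infty}p(t)\le\epsilon u$. Since $\epsilon$ is arbitrary, the solution tends to $(0,v)$. This proves the first half of (iv). It also shows that there is no endemic equilibrium when $\mu^*\le0$.

**Stability of the endemic equilibrium:** Let $\mu^*>0$ and $0<\epsilon<1$. Since $g(\bar p,v)=0$, identity (2) becomes

$$
g(s\bar p,v)=s(1-s)\,\bar PC(v)\bar p,\qquad \bar PC(v)\bar p\gg0. \tag{4}
$$

So Lemma 1(a) applies to $z=(1+\epsilon)\bar p$, and Lemma 1(b) applies to $z=(1-\epsilon)\bar p$. Take a common radius $r\le\epsilon$. With $c=0$, the neighborhood

$$
\{(p,x)\in\Omega\mid(1-\epsilon)\bar p\ll p\ll(1+\epsilon)\bar p,\ \|x-v\|_1\le r\}
$$

is forward invariant. Hence $(\bar p,v)$ is stable.

Now take any solution with $p(0)\ne0$, and restart it at a positive time when $\|x-v\|_1\le r$. By (i), $p\gg0$ at that time, so both parts of the lemma apply with $c$ large. They give

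$$
(1-\epsilon)\bar p\le\liminf_{t\to\infty}p(t)\le\limsup_{t\to\infty}p(t)\le(1+\epsilon)\bar p .
$$

Since $\epsilon$ is arbitrary, the solution tends to $(\bar p,v)$. If $p(0)=0$, then $p\equiv0$. This proves (v).

Finally, (v) leaves no room for a second endemic equilibrium, which completes (iii). It also shows that solutions starting arbitrarily close to $(0,v)$ tend to $(\bar p,v)$. Thus $(0,v)$ is unstable when $\mu^*>0$, which completes (iv). ∎

**Remark 1 (*Why no persistence argument is needed*).** The dissipation term of the quadratic function in [1], [10] vanishes at $p=0$ as well as at $p=\bar p$. Convergence to $0$ must then be excluded separately, and instability of $(0,v)$ does not by itself exclude it. In Lemma 1(b), one radius $r$ serves every $c$. However small the infection has become while the population settles, a rising barrier fits beneath it.

**Remark 2 (*Scope*).** The cases $\mu^*=0$ and $D=0$ need no separate treatment, and no rate of convergence of $x(t)$ is used. The proof needs only that $B$ and $D$ are diagonal, with positive and non-negative diagonal entries respectively. It therefore also covers the class-dependent rates $\beta^\alpha_i>0$ and $\delta^\alpha_i\ge0$ of [10, Theorem 2].

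## IV. Numerical Illustration

The following example can be checked by hand. Take $n=m=2$ and $N^1=N^2=2$. Let $q^1_{12}=q^1_{21}=5$ and $q^2_{12}=q^2_{21}=40$, so that $v=\mathbf 1$. Let $(\beta_1,\beta_2)=(16,8)$ and $(\delta_1,\delta_2)=(2,18)$.

For $\bar p=(0.6,\,0.2,\,0.4,\,0.3)^\top$, we have $C(v)\bar p=(8,2,8,2)^\top$ and

$$
(I-\bar P)C(v)\bar p=(3.2,\,1.6,\,4.8,\,1.4)^\top=(D+L(v))\bar p .
$$

So $(\bar p,v)$ is the endemic equilibrium, although $\delta_2>\beta_2$. Identity (4) reads

$$
g(s\bar p,v)=s(1-s)\,(4.8,\,0.4,\,3.2,\,0.6)^\top .
$$

All four components change sign together at $s=1$, as in the scalar logistic equation. This sign pattern is what allows Lemma 1 to be applied from both sides.

## V. Conclusions

We gave an elementary proof of the threshold theorem for the SIS model with strongly connected mobility layers. The proof checks the sign of the vector field along one ray: the ray through the Perron vector at or below the threshold, and the ray through the endemic equilibrium above it. Strict signs persist for populations near their limit, and a first-contact argument turns them into stability and attraction for the coupled system.

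## Appendix

### A. Proof of Theorem 1 (iii): Existence of an endemic equilibrium

Let $\mu^*>0$. By (3), we can fix $\epsilon>0$ so small that $\epsilon u\le\mathbf 1$ and $g(\epsilon u,v)\ge0$. The set

$$
S:=\{p\mid\epsilon u\le p\le\mathbf 1,\ g(p,v)\ge0\}
$$

is compact and contains $\epsilon u$. Let $\bar p$ maximize $\mathbf 1^\top p$ over $S$.

Suppose that $g_k(\bar p,v)>0$ for some $k$. Then $\bar p_k<1$, since otherwise Proposition 1(i) would give $g_k(\bar p,v)\le g_k(\mathbf 1,v)\le0$. Increase $\bar p_k$ slightly. By continuity, $g_k$ stays positive. By Proposition 1(i), no $g_j$ with $j\ne k$ decreases. The new point lies in $S$ and has a larger sum, a contradiction. Hence $g(\bar p,v)=0$, and $\bar p\ge\epsilon u\gg0$. ∎

### B. Positivity of linear systems

We recall the standard proof of (F3); compare [5]. Replacing $y$ by $e^{\lambda t}y$ with $\lambda$ large, we may assume that $G(t)$ is non-negative. The Picard iterates starting from $y(0)\ge0$ are then non-negative. So $y\ge0$, and consequently $\dot y\ge0$.

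Now let every $G(t)$ be irreducible, let $y(0)>0$, and fix $t>0$. The set $K:=\{k\mid y_k(t)=0\}$ omits some index, because $y(t)\ge y(0)$. For $k\in K$, the component $y_k$ vanishes on $[0,t]$, so

$$
0=\dot y_k(t)\ge\sum_{j\notin K}G_{kj}(t)y_j(t).
$$

Thus $G_{kj}(t)=0$ for all $k\in K$ and $j\notin K$. Irreducibility forces $K$ to be empty. ∎

## References

[1] V. Abhishek and V. Srivastava, "SIS epidemic model under mobility on multi-layer networks," in *American Control Conference*, 2020. arXiv:2003.06341.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[3] A. Fall, A. Iggidr, G. Sallet, and J.-J. Tewa, "Epidemiological models and Lyapunov functions," *Mathematical Modelling of Natural Phenomena*, vol. 2, no. 1, pp. 62–83, 2007.

[4] A. Khanafer, T. Başar, and B. Gharesifard, "Stability of epidemic models over directed graphs: A positive systems approach," *Automatica*, vol. 74, pp. 126–134, 2016.

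[5] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annual Reviews in Control*, vol. 44, pp. 116–128, 2017.

[6] M. W. Hirsch, "The dynamical systems approach to differential equations," *Bulletin of the American Mathematical Society*, vol. 11, no. 1, pp. 1–64, 1984.

[7] H. L. Smith, "Cooperative systems of differential equations with concave nonlinearities," *Nonlinear Analysis*, vol. 10, pp. 1037–1052, 1986.

[8] X.-Q. Zhao and Z.-J. Jing, "Global asymptotic behavior in some cooperative systems of functional differential equations," *Canadian Applied Mathematics Quarterly*, vol. 4, no. 4, pp. 421–444, 1996.

[9] V. Abhishek and V. Srivastava, "On epidemic spreading under mobility on networks," arXiv:1909.02647, 2019.

[10] V. Abhishek and V. Srivastava, "SIS epidemic spreading under multi-layer population dispersal in patchy environments," arXiv:2211.00169, 2022.

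[11] M. Vidyasagar, "Decomposition techniques for large-scale systems with nonadditive interactions: Stability and stabilizability," *IEEE Transactions on Automatic Control*, vol. 25, pp. 773–779, 1980.

[12] T. Yeo, "Stochastic and deterministic SIS patch model," arXiv:2007.07583, 2020.

[13] D. Bichara, Y. Kang, C. Castillo-Chavez, R. Horan, and C. Perrings, "SIS and SIR epidemic models under virtual dispersal," *Bulletin of Mathematical Biology*, vol. 77, no. 11, pp. 2004–2034, 2015.

[14] M. W. Hirsch, H. L. Smith, and X.-Q. Zhao, "Chain transitivity, attractivity, and strong repellors for semidynamical systems," *Journal of Dynamics and Differential Equations*, vol. 13, pp. 107–131, 2001.

[15] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[16] H. R. Feyzmahdavian, B. Besselink, and M. Johansson, "Stability analysis of monotone systems via max-separable Lyapunov functions," arXiv:1607.07966, 2016.

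[17] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific Journal of Mathematics*, vol. 5, pp. 285–309, 1955.

[18] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.

[19] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
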